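# How Many Users Need a Partial Incentive? Influence Maximization under Several Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fractional influence maximization, a marketer offers discounts, and each user seeds the diffusion with probability equal to their discount. Under a single budget, some optimal campaign gives a partial discount to at most one user. We ask how many partial discounts are needed under $d\ge2$ linear budgets. We show that one additional budget can force arbitrarily many users to receive a partial discount in the unique optimum. Nevertheless, few are needed for near-optimality. For every fixed $d\geq 2$, the worst-case fraction of influence lost by allowing only $m$ partial discounts is $\Theta(m^{-(d+1)/(d-1)})$. For two budgets, this is $\Theta(m^{-3})$. More generally, the loss is $O((d/m)^{(d+1)/(d-1)})$ with an absolute constant, and this is tight for all $m\ge d$ up to a factor logarithmic in $m/d$. The upper bound is attained by a deterministic rounding algorithm that preserves every expenditure exactly. Finally, for fixed $d$, we show that if no user costs more than a $1/k$ fraction of any budget, then using free products alone loses a $\Theta(1/k)$ fraction of the influence in the worst case.

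## 1 Introduction

A firm that advertises through a social network must decide which users to sponsor. In the classical formulation of influence maximization, each user receives either a free product or nothing [Kempe et al. 2003]. Umrawal et al. [Umrawal et al. 2026] studied *fractional influence maximization* (FIM), in which users may also receive partial discounts, subject to a bound on the total discount. They proved that FIM always has an optimal solution with at most one fractional coordinate. In particular, partial incentives add nothing to the optimal influence when the budget is an integer.

Campaigns often face several limits at once. Besides the total discount, a firm may cap its expected shipping cost, its spending in each region, or the staff time that sponsored users consume. We ask how many users need a partial incentive when there are $d$ such budgets.

For a linear objective the answer is $d$, since a vertex of the feasible polytope has at most $d$ fractional coordinates. This agrees with the result for FIM when $d=1$, so one might expect it to hold for influence in general. We show that it fails for $d=2$, where no bound independent of the network exists. The question therefore becomes quantitative. To retain a $1-\epsilon$ fraction of the optimal influence, a marketer needs on the order of $\epsilon^{-1/3}$ partial incentives with two budgets, $\epsilon^{-1/2}$ with three, and $\epsilon^{-(d-1)/(d+1)}$ with any fixed number $d$.

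### 1.1 Our Contributions

Let $\Gamma(d,m)$ be the worst-case fraction of influence lost under $d$ budgets when at most $m$ users may receive a partial incentive.

1. We construct independent cascade instances with two budgets whose unique optimum gives a half discount to each of arbitrarily many influencers. The construction also gives a lower bound on $\Gamma(d,m)$ (Section 4.1).
2. We give an exchange step that preserves all budgets at a very small cost in influence (Section 4.2), and we use it in a deterministic rounding algorithm (Section 4.3). Together with the lower bound, this shows that for absolute constants $c,C>0$ and all $m\ge d\ge2$,
$$
\frac{c}{\min\{d,\ 2+\log_2(m/d)\}}\Big(\frac dm\Big)^{\frac{d+1}{d-1}}\ \le\ \Gamma(d,m)\ \le\ C\Big(\frac dm\Big)^{\frac{d+1}{d-1}}.
$$
3. We determine how much partial incentives can add when each user costs at most a $1/k$ fraction of each budget. For every fixed $d$, the worst-case relative gap between the fractional and discrete optima is $\Theta(1/k)$ (Section 4.4).

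### 1.2 Literature Review

*1.2.1 Rounding under One Budget.* Pipage rounding [Ageev and Sviridenko 2004; Calinescu et al. 2011] uses the convexity of the multilinear extension along directions that raise one coordinate and lower another. This property underlies the characterization in [Umrawal et al. 2026], and it also applies to one budget with unequal costs. With two budgets, a direction that preserves both generally involves at least three coordinates, and convexity fails.

*1.2.2 Rounding under Several Budgets.* The closest earlier result that we know is due to Kulik et al. [Kulik et al. 2013]. They group elements with nearly equal cost vectors and apply pipage rounding within each group. This reduces $N$ fractional coordinates to $(8\ln(2N)/\epsilon)^d$ without loss of value, while exceeding the budgets by a factor of at most $1+\epsilon$. Scaling restores feasibility at a relative loss of $\epsilon$. For influence functions, we need only $O(d\,\epsilon^{-(d-1)/(d+1)})$ fractional coordinates for the same loss.

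When costs are at most a $1/k$ fraction of each budget, the standard way to obtain an integral solution is independent rounding with scaling or repair [Chekuri et al. 2014; Kulik et al. 2013]. The costs then fluctuate by a relative amount of order $k^{-1/2}$. The resulting contrast between a linear loss for one budget and a square-root loss for several appears, for example, in [Aggarwal 2026]. We show that for influence functions the true gap is linear for any fixed number of budgets. The cited results apply to general submodular objectives, whereas ours use the coverage structure of influence.

Moving in the null space of the constraints is the basis of iterated rounding. Bansal [Bansal 2019] combines such moves with concentration bounds for linear functions. Avila et al. [Avila et al. 2026] round coverage functions on sets of coordinates where the multilinear extension is linear.

*1.2.3 Nonnegative Matrices with Zero Diagonal.* The negated Hessian of the influence is symmetric and nonnegative, and its diagonal is zero. Charles et al. [Charles et al. 2013] showed that such matrices of arbitrarily large order can have only two nonpositive eigenvalues. That is the phenomenon behind our two-budget example, and Remark 1 gives a quantitative version. Our exchange step compares users by a combination of their costs and their Hessian rows, an idea related to the parametrization of monotone operators in [Minty 1962].

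*1.2.4 Influence Maximization.* Other models of partial incentives appear in [Chen et al. 2020; Demaine et al. 2014; Yang et al. 2016]. They concern the computation of good allocations under one budget. We keep the adoption model of [Umrawal et al. 2026] and change only the constraints.

### 1.3 Organization

Section 2 collects the facts that we use, and Section 3 states the problem. Section 4 contains the results and their proofs. Section 5 solves a small example, and Section 6 discusses what remains open. Section A lists the notation.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\circ$ denotes the coordinatewise product, and $e_i$ is the $i$th basis vector.

### 2.1 Submodularity

Let $V$ be a set of $n$ elements. A *coverage function* has the form
$$
f(S)=\sum_{R\subseteq V}w_R\,\mathbb 1[R\cap S\ne\emptyset],\qquad w_R\ge0 .
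$$
It is monotone and submodular. We assume throughout that $f(\{i\})>0$ for every $i$.

The *multilinear extension* $F(x)$ is the expected value of $f$ on a random set containing each $i$ independently with probability $x_i$. Thus
$$
F(x)=\sum_R w_R\Big(1-\prod_{i\in R}(1-x_i)\Big). \tag{1}
$$
The function $F$ is concave along nonnegative directions [Calinescu et al. 2011]. In particular, $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$.

### 2.2 Influence Maximization Review

The independent cascade (IC) model has the following equivalent description [Kempe et al. 2003]. Each edge of a directed graph on $V$ is declared *live* independently, with a given probability. The influence $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges.

Let $w_R$ be the expected number of nodes $v$ for which $R$ is exactly the set of nodes that can reach $v$. With these weights, $\sigma$ is a coverage function, and $\sigma(S)\ge1$ for nonempty $S$. The same holds for the linear threshold model and other triggering models. Our upper bounds hold for all coverage functions. Our lower bounds use IC instances.

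## 3 Problem Formulation

### 3.1 Partial Incentives under Several Budgets

User $i$ receives a discount $x_i\in[0,1]$ and becomes a seed independently with probability $x_i$. The resulting influence is the multilinear extension $F(x)$ of $\sigma$ [Umrawal et al. 2026, Lemma 1]. The discount consumes $A_{li}x_i$ units of resource $l$, of which $b_l$ units are available.

We say that user $i$ receives a *partial incentive* if $0<x_i<1$. Let $N(x)$ be the number of such users.

### 3.2 Problem Statement

**Problem 1 (FIM with $d$ budgets).** *Given an influence function, a matrix $A\in\mathbb R_{\ge0}^{d\times n}$, and a vector $b\in\mathbb R_{\ge0}^d$, solve*
$$
\max_{x\in[0,1]^n}F(x)\quad\text{s.t.}\quad Ax\le b .
$$

Let $\mathrm{OPT}$ be the optimal value, and let $\mathrm{OPT}_m$ be the optimal value under the additional constraint $N(x)\le m$. In particular, $\mathrm{OPT}_0$ is the discrete optimum. Define
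$$
\Gamma(d,m)=\sup\Big(1-\frac{\mathrm{OPT}_m}{\mathrm{OPT}}\Big),
$$
where the supremum is over IC instances of all sizes with $d$ budgets and $\mathrm{OPT}>0$. Pipage rounding gives $\Gamma(1,1)=0$. From now on, $d\ge2$ and
$$
\beta=\frac{d+1}{d-1}=1+\frac2{d-1}\in(1,3].
$$

## 4 Main Results

We first construct instances that require many partial incentives. We then develop an exchange step and use it to prove the upper bounds.

### 4.1 Optimal Solutions with Many Partial Incentives

In the following network, the audiences of two influencers overlap more when their cost vectors are farther apart. This makes the influence strictly concave on the set of influencer allocations that exhaust all budgets.

**Theorem 1.** *For all integers $h\ge2$ and $\nu\ge3$, there is an IC instance with $h$ budgets and at most $3\nu^2$ nodes, $\nu$ of which are called influencers, such that:*

- *the first budget is $\sum_{v\in V}x_v\le\nu/2$;*
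- *the unique optimal solution gives discount $1/2$ to each influencer and $0$ to every other node; and*
- *every feasible $x$ in which $t$ influencers have a discount in $\{0,1\}$ satisfies*
$$
F(x)\le \mathrm{OPT}-\frac{t}{64}\,\nu^{-2/(h-1)} .
$$

*Proof.* **Costs.** Let $\delta=\frac12\nu^{-1/(h-1)}$. The nonnegative part of the unit ball of $\mathbb R^{h-1}$ has the same volume as $\nu$ balls of radius $\delta$. We can therefore choose points $\theta_1,\dots,\theta_\nu$ in it, one at a time, with pairwise distances at least $\delta$.

Influencer $i$ has cost vector $a_i=(1,\theta_i)$, and every other node has cost vector $e_1$. The budget vector is $b=\frac12\sum_i a_i$. Set
$$
\gamma=\frac{\delta^2}{2}=\frac18\nu^{-2/(h-1)},\qquad
K_{ij}=\frac12\|\theta_i-\theta_j\|^2-\gamma\ \ (i\ne j),\qquad K_{ii}=0 .
$$
Since $\delta^2\le\|\theta_i-\theta_j\|^2\le2$ for $i\neq j$, all entries of $K$ lie in $[0,1]$.

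**Network.** Each pair $\{i,j\}$ of influencers has one common follower, reached from each of them by an edge of probability $\sqrt{K_{ij}}$. Influencer $i$ also has $2\nu$ private followers, each reached with probability $p_i$. There are no other edges, and there are at most $3\nu^2$ nodes. If only influencers receive discounts, the influence is
$$
\Phi(x)=\sum_i(1+2\nu p_i)x_i+\sum_{i<j}\Big(\sqrt{K_{ij}}\,(x_i+x_j)-K_{ij}x_ix_j\Big).
$$
We choose $p_i$ so that
$$
\partial_i\Phi(\tfrac12\mathbf 1)=2\nu p_i+1+\sum_{j\ne i}\Big(\sqrt{K_{ij}}-\tfrac12K_{ij}\Big)=2\langle b,a_i\rangle . \tag{2}
$$
The right side equals $\sum_j(1+\langle\theta_i,\theta_j\rangle)$ and lies in $[\nu,2\nu]$. The terms of the middle expression other than $2\nu p_i$ sum to a number in $[1,\nu]$. Hence $p_i\in[0,1]$.

**Value of a feasible solution.** Consider any feasible $x$. Write $z_i=x_i-\frac12$ for the influencers, and let $y$ be the total discount given to followers. Since followers have no outgoing edges, $F(x)\le\Phi(\frac12\mathbf 1+z)+y$.

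Let $v=-\sum_i z_ia_i=b-\sum_i x_ia_i$, with sums over influencers. Feasibility gives $ye_1\le v\le b$. Expanding the squared distances yields
$$
z^\top Kz=\gamma\|z\|^2+\Big(\sum_iz_i\Big)\Big(\sum_iz_i\|\theta_i\|^2\Big)-\Big\|\sum_iz_i\theta_i\Big\|^2-\gamma\Big(\sum_iz_i\Big)^2. \tag{3}
$$
The second term has absolute value at most $v_1\nu/2=v_1b_1\le\langle b,v\rangle$. The last two terms sum to at least $-\|v\|^2\ge-\langle b,v\rangle$. Thus $z^\top Kz\ge\gamma\|z\|^2-2\langle b,v\rangle$. By (2),
$$
\Phi(\tfrac12\mathbf 1+z)=\Phi(\tfrac12\mathbf 1)-2\langle b,v\rangle-\tfrac12z^\top Kz
\le\Phi(\tfrac12\mathbf 1)-\langle b,v\rangle-\tfrac\gamma2\|z\|^2 .
$$
Finally, $\langle b,v\rangle\ge\nu y/2\ge3y/2$, so
$$
F(x)\le\Phi(\tfrac12\mathbf 1)-\tfrac12y-\tfrac\gamma2\|z\|^2 .
$$
The solution with $z=0$ and $y=0$ is feasible, and is therefore the unique optimum. Each influencer with a discount in $\{0,1\}$ contributes $1/4$ to $\|z\|^2$, which proves the last claim. □

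For $h=2$, Theorem 1 shows that adding a single constraint to FIM can force arbitrarily many partial incentives. Taking disjoint copies gives a lower bound for all $d$.

**Corollary 1.1.** *There is an absolute constant $c>0$ such that, for all $m\ge d\ge2$,*
$$
\Gamma(d,m)\ge\frac{c\,(d/m)^\beta}{\min\{d,\ 2+\log_2(m/d)\}} .
$$

*Proof.* Let $h=\min\{d,\,2+\lfloor\log_2(m/d)\rfloor\}$, $J=\lfloor d/h\rfloor$, and $\nu=\lceil2m/J\rceil$. Then $4\le\nu\le6hm/d$. Take $J$ disjoint copies of the instance in Theorem 1, each with its own $h$ budgets. Add zero rows to reach $d$ budgets.

There are $J\nu\ge2m$ influencers. If $N(x)\le m$, at least $J\nu/2$ of them have a discount in $\{0,1\}$. Since $\mathrm{OPT}\le3J\nu^2$,
$$
\Gamma(d,m)\ge\frac{\nu^{-1-2/(h-1)}}{384}\ge\frac{c'}{h}\Big(\frac dm\Big)^{1+2/(h-1)}
$$
for an absolute $c'>0$. Here we used $(6h)^{2/(h-1)}\le144$.

If $h=d$, this is the claim. Otherwise $h-1\ge\log_2(m/d)$, so $(d/m)^{2/(h-1)}\ge1/4$. The claim then follows from $d/m\ge(d/m)^\beta$. □

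### 4.2 A Budget-Preserving Exchange Step

Our step raises one discount, lowers another, and restores all expenditures by a small correction spread over many users. The exchange itself is harmless, as in pipage rounding. We will bound the harm done by the correction by a positive semidefinite quadratic form of rank at most $d$. A packing argument then finds an exchange on which that form is small.

Fix $x\in[0,1]^n$ and a set $U$ of fractional coordinates. For $i\in U$ and $R\subseteq V$, put
$$
s_i=\min\{x_i,1-x_i\},\qquad q_i=\frac{s_i}{1-x_i}\le\min\{1,2x_i\},\qquad \pi_R=w_R\prod_{j\in R}(1-x_j).
$$
We extend vectors indexed by $U$ by zeros. For $z\in[-1,1]^U$, the point $x+s\circ z$ lies in $[0,1]^n$, and (1) gives
$$
F(x+s\circ z)=\sum_Rw_R-\sum_R\pi_R\prod_{i\in R\cap U}(1-q_iz_i). \tag{4}
$$
Let $H$ be the negated Hessian of this function of $z$ at $z=0$. Its entries are
$$
H_{ii}=0,\qquad H_{ij}=q_iq_j\sum_{R\ni i,j}\pi_R\ge0\quad(i\ne j).
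$$
For $r\in\mathbb R^U$, we bound all nonlinear terms by
$$
E(r)=\sum_R\pi_R\sum_{\substack{S\subseteq R\cap U\\|S|\ge2}}\ \prod_{i\in S}q_i|r_i| .
$$

**Lemma 1.** *Let $M=|U|\ge96d$, and let $\Lambda>0$ satisfy*
$$
E(r)\le\Lambda\|r\|^2\qquad\text{whenever }\|r\|^2\le96d/M. \tag{5}
$$
*Then there are $x^+,x^-\in[0,1]^n$ with $Ax^\pm=Ax$, $N(x^+)<N(x)$, $N(x^-)\le N(x)$, and*
$$
\frac{F(x^+)+F(x^-)}2\ge F(x)-2^{15}\Lambda\,(d/M)^\beta .
$$

*Proof.* We have $|r^\top Hr|\le2E(r)$, so (5) implies $\|H\|\le2\Lambda$. Let $Q$ be the orthogonal projection of $\mathbb R^U$ onto the row space of the matrix $(A_{li}s_i)_{l\le d,\,i\in U}$. Its rank is at most $d$. Define
$$
B=Q\Big(I-\frac{H}{10\Lambda}\Big).
$$
Then $\|Q\|_F^2+\|B\|_F^2\le d+(6/5)^2d<3d$. Hence there is a set $W\subseteq U$ with $|W|\ge M/2$ such that
$$
\|Qe_i\|^2+\|Be_i\|^2\le6d/M\qquad\text{for all }i\in W. \tag{6}
$$

**Choosing the exchange.** If $Be_i=0$ for some $i\in W$, let $u_0=e_i$. Otherwise, consider the unit vectors $Be_i/\|Be_i\|$ for $i\in W$. They lie in the range of $Q$, which we identify with a subspace of $\mathbb R^d$.

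Let $i\ne j$ attain the minimum distance $\delta\le2$ between these vectors. If $\delta>0$, the open balls of radius $\delta/2$ around them are disjoint and lie in the shell between radii $1-\delta/2$ and $1+\delta/2$. Comparing volumes gives
$$
\frac M2\Big(\frac\delta2\Big)^d\le\Big(1+\frac\delta2\Big)^d-\Big(1-\frac\delta2\Big)^d\le d\,\delta\,2^{d-1}.
$$
Consequently $\delta\le4(4d/M)^{1/(d-1)}\le16(d/M)^{1/(d-1)}$, which also holds if $\delta=0$. Let
$$
u_0=\min\{\|Be_i\|,\|Be_j\|\}\Big(\frac{e_i}{\|Be_i\|}-\frac{e_j}{\|Be_j\|}\Big).
$$
For either choice of $u_0$, (6) gives
$$
\|u_0\|_\infty=1,\qquad\|Qu_0\|^2\le\frac{24d}M\le\frac14,\qquad\|Bu_0\|^2\le1536\,(d/M)^\beta .
$$

**Correcting the expenditures.** These bounds imply $\|u_0-Qu_0\|_\infty\ge1/2$. Set
$$
u=\frac{u_0}{\|u_0-Qu_0\|_\infty},\qquad r=Qu,\qquad z=u-r,\qquad x^\pm=x\pm s\circ z .
$$
Then
$$
\|z\|_\infty=1,\qquad\|r\|^2\le96d/M,\qquad\|Bu\|^2\le6144\,(d/M)^\beta. \tag{7}
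$$
Since $Qz=0$, we have $Ax^\pm=Ax$. Some coordinate of $z$ equals $\pm1$, so that coordinate becomes integral in at least one of $x^+$ and $x^-$. Replacing $u$ by $-u$ if necessary, we may assume that it does so in $x^+$. Coordinates that were integral in $x$ do not change.

**Bounding the loss.** Terms of odd degree in (4) cancel when we average over the two signs. Therefore
$$
\ell:=F(x)-\frac{F(x^+)+F(x^-)}2=\frac12z^\top Hz+\sum_R\pi_R\sum_{\substack{S\subseteq R\cap U\\|S|\in\{4,6,\dots\}}}\ \prod_{a\in S}q_az_a .
$$
Each $S$ in the last sum has at least two elements outside the support of $u$, and $z=-r$ outside that support. There are at most four possibilities for the intersection of $S$ with the support, and all factors $q_az_a$ have absolute value at most $1$. The last sum is thus at most $4E(r)\le4\Lambda\|r\|^2$.

The vector $u$ has either one nonzero entry or two of opposite signs, so $u^\top Hu\le0$. Using $r=Qr$ and $\|H\|\le2\Lambda$, we obtain
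$$
\tfrac12z^\top Hz=\tfrac12u^\top Hu-\langle Hu,r\rangle+\tfrac12r^\top Hr\le-\langle QHu,r\rangle+\Lambda\|r\|^2 .
$$
Completing the square gives
$$
\ell\le5\Lambda\|r\|^2-\langle QHu,r\rangle\le5\Lambda\Big\|r-\frac{QHu}{10\Lambda}\Big\|^2=5\Lambda\|Bu\|^2 .
$$
By (7), this is at most $2^{15}\Lambda(d/M)^\beta$. □

The next lemma shows that (5) always holds on half of the fractional coordinates, with a value of $\Lambda$ that does not depend on $d$.

**Lemma 2.** *Let $N=N(x)\ge1$. There is a set $U$ of $\lceil N/2\rceil$ fractional coordinates such that*
$$
E(r)\le\frac{44F(x)}N\|r\|^2\qquad\text{for all }r\in\mathbb R^U\text{ with }\|r\|\le1 .
$$

*Proof.* Write $x(R)=\sum_{i\in R}x_i$, and define
$$
\rho_i=2e\,x_i\sum_{R\ni i}w_R\,x(R)\,e^{-x(R)/2}. \tag{8}
$$
We have $t^2e^{-t/2}\le4(1-e^{-t})$ for $t\ge0$. Indeed, for $t\le1$ the left side is at most $t\le2(1-e^{-t})$. For $t\ge1$ it is at most $16/e^2<4(1-1/e)$. By (1),
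$$
\sum_i\rho_i=2e\sum_Rw_R\,x(R)^2e^{-x(R)/2}\le8e\sum_Rw_R\big(1-e^{-x(R)}\big)\le22F(x).
$$
Let $U$ consist of the $\lceil N/2\rceil$ fractional coordinates with the smallest $\rho_i$. Then $\rho_i\le44F(x)/N$ on $U$.

Let $\|r\|\le1$, and put $y_R=\sum_{i\in R\cap U}q_i|r_i|$. By the Cauchy–Schwarz inequality,
$$
y_R^2\le2x(R)\sum_{i\in R\cap U}q_ir_i^2 .
$$
Using $q_i\le1$ gives $y_R\le\sqrt{2x(R)}\le1+x(R)/2$. Using $q_i\le2x_i$ gives $y_R^2\le4x(R)\sum_{i\in R\cap U}x_ir_i^2$. Since $\pi_R\le w_Re^{-x(R)}$,
$$
E(r)\le\sum_R\pi_R\big(e^{y_R}-1-y_R\big)\le\frac12\sum_R\pi_R\,y_R^2\,e^{y_R}\le\sum_{i\in U}\rho_ir_i^2 .\qquad\square
$$

**Remark 1.** Let $H\neq0$ be any symmetric nonnegative matrix of order $M\ge96d$ with zero diagonal. Apply the quadratic part of the proof of Lemma 1 with $\Lambda=\|H\|/2$ and with $Q$ projecting onto eigenvectors for the $d$ smallest eigenvalues. It shows that the $(d+1)$st smallest eigenvalue is at most $2^{15}(d/M)^\beta\|H\|$. This order is optimal for fixed $d$. By (3), the matrix $K$ with $h=d$ and $\nu=M$ satisfies $z^\top Kz=\gamma\|z\|^2$ on a subspace of codimension at most $d$, and $\gamma\ge M^{-\beta}\|K\|/8$.

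### 4.3 Rounding Algorithm for Several Budgets

Let $\kappa=2^{24}$ and
$$
\epsilon_N=\frac\kappa N\Big(\frac dN\Big)^\beta .
$$
If $N=N(x)\ge192d$, Lemma 2 allows us to apply Lemma 1 with $M=\lceil N/2\rceil$ and $\Lambda=44F(x)/N$. Since $2^{15}\cdot44\cdot2^\beta\le\kappa$, the resulting points satisfy
$$
\frac{F(x^+)+F(x^-)}2\ge(1-\epsilon_N)F(x). \tag{9}
$$
Only $x^+$ is guaranteed to have fewer fractional coordinates. However, if $x^+$ loses too much influence, then (9) shows that $x^-$ gains influence. Corrected-Pipage (Algorithm 1) makes progress in either case.

**Algorithm 1** Corrected-Pipage

1. **Input** $F$, $A$, $m$, and a feasible $x$.
2. **while** $N:=N(x)>m$ **do**
3. &emsp; $U\leftarrow$ the $\lceil N/2\rceil$ fractional coordinates with the smallest $\rho_i$. &emsp;▷ Equation (8).
4. &emsp; Compute $x^+$ and $x^-$ using $\Lambda=44F(x)/N$. &emsp;▷ Lemma 1.
5. &emsp; **if** $F(x^+)\ge(1-3\epsilon_N)F(x)$ **then** $x\leftarrow x^+$ &emsp;▷ Rounding step.
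6. &emsp; **else** $x\leftarrow x^-$ &emsp;▷ Improving step.
7. **return** $x$

#### 4.3.1 Approximation Guarantee

**Theorem 2.** *Let $f$ be a coverage function, let $m\ge6\kappa d$, and let $x\ne0$ be feasible. Corrected-Pipage returns $x'\in[0,1]^n$ with*
$$
Ax'=Ax,\qquad N(x')\le m,\qquad F(x')\ge\Big(1-3\kappa\,(d/m)^\beta\Big)F(x).
$$
*It performs $O\big(n^4\log(2\,\mathrm{OPT}/F(x))\big)$ iterations.*

*Proof.* Every iteration preserves the expenditures, and none increases the number of fractional coordinates. Each rounding step decreases that number, so there is at most one rounding step for each $N>m$. The rounding steps together multiply the influence by a factor of at least
$$
1-3\sum_{N>m}\epsilon_N\ge1-3\kappa d^\beta\int_m^\infty t^{-1-\beta}\,dt\ge1-3\kappa(d/m)^\beta\ge\frac12 .
$$
By (9), an improving step multiplies the influence by at least
$$
2(1-\epsilon_N)-(1-3\epsilon_N)=1+\epsilon_N\ge1+n^{-4}.
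$$
All iterates are feasible. After $T$ improving steps, we therefore have $\frac12(1+n^{-4})^TF(x)\le\mathrm{OPT}$, where $x$ is the input. This bounds the number of iterations and proves the theorem. □

**Corollary 2.1.** *There is an absolute constant $C$ such that $\Gamma(d,m)\le C(d/m)^\beta$ for all $m\ge d\ge2$. For each fixed $d\ge2$,*
$$
\Gamma(d,m)=\Theta\big(m^{-(d+1)/(d-1)}\big).
$$
*Equivalently, $\Theta(\epsilon^{-(d-1)/(d+1)})$ partial incentives are necessary and sufficient in the worst case to attain $(1-\epsilon)\mathrm{OPT}$ as $\epsilon\to0$.*

*Proof.* For $m\ge6\kappa d$, apply Theorem 2 to an optimal solution. For smaller $m$, use $\Gamma(d,m)\le1\le(6\kappa)^3(d/m)^\beta$. The lower bound is Corollary 1.1. □

#### 4.3.2 Computational Complexity

We count operations on real numbers, including square roots and exponentials. If the sets $R$ with $w_R>0$ are listed explicitly, each iteration takes polynomially many operations. For an IC instance, sampling provides such a list.

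**Corollary 2.2.** *For every IC instance with $d\ge2$ budgets and every $\epsilon\in(0,1/2)$, a randomized algorithm using $\mathrm{poly}(n,d,1/\epsilon)$ operations and linear optimizations over the feasible polytope returns a feasible $x$ with*
$$
N(x)=O\big(d\,\epsilon^{-(d-1)/(d+1)}\big).
$$
*With probability at least $1-2^{1-n}$, it satisfies $F(x)\ge(1-1/e-\epsilon)\mathrm{OPT}$.*

*Proof.* We may assume $\mathrm{OPT}>0$. Let $\eta=\epsilon/4$, and sample $\lceil n^3/\eta^2\rceil$ live-edge graphs. Their average reachability function $\hat\sigma$ is an explicit coverage function. By Hoeffding's inequality and a union bound, with the stated probability $|\hat\sigma(S)-\sigma(S)|\le\eta$ for all $S$. Since $\sigma(S)\ge1$ for nonempty $S$, the extension $\hat F$ is then within a factor $1\pm\eta$ of $F$ everywhere.

Continuous greedy finds a feasible point at which $\hat F$ is at least $1-1/e-\eta$ times its maximum over the polytope [Bian et al. 2017; Calinescu et al. 2011]. Apply Theorem 2 to $\hat F$ and this point, with $m=\lceil6\kappa d\,\eta^{-1/\beta}\rceil$. This loses at most a further $\eta$ fraction. The final ratio is at least $(1-1/e-\eta)(1-\eta)^2/(1+\eta)\ge1-1/e-\epsilon$. □

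### 4.4 The Value of Partial Incentives

We now compare the fractional optimum with the best campaign that uses only free products. Some restriction on the costs is needed, since otherwise no free product may be affordable. We say that an instance has *width at least $k$* if $A_{li}\le b_l/k$ for all $l$ and $i$.

**Theorem 3.** *For each $d$ there is a constant $C_d$ such that every instance with a coverage objective, $d$ budgets, and width at least $k\ge1$ satisfies*
$$
\mathrm{OPT}_0\ge\Big(1-\frac{C_d}k\Big)\mathrm{OPT}.
$$
*For every $k\ge1$, some IC instance of width at least $k$ has $\mathrm{OPT}_0\le(1-\frac1{5k})\mathrm{OPT}$.*

*Proof.* For the second claim, take $\lceil k\rceil+1$ isolated nodes with unit costs and budget $\lceil k\rceil+\frac12$. The relative gap is $1/(2\lceil k\rceil+1)\ge1/(5k)$.

For the first claim, rescale so that $\mathrm{OPT}=1$, $b=k\mathbf 1$, and all entries of $A$ lie in $[0,1]$. We allow the budgets to be exceeded at a price $\lambda=d/k$. For $x\in[0,1]^n$, define
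$$
\xi(x)=\max\Big\{0,\ \max_l(Ax)_l-k\Big\},\qquad\Psi(x)=F(x)-\lambda\,\xi(x).
$$
Let $\Psi_N$ be the maximum of $\Psi$ over the compact set $\{x\in[0,1]^n:N(x)\le N\}$. Then $\Psi_n\ge1$. Raising one coordinate to $1$ decreases $\Psi$ by at most $\lambda$, so
$$
\Psi_{N-1}\ge\Psi_N-\lambda\qquad\text{for all }N\ge1. \tag{10}
$$

**The Hessian at a maximizer.** Let $N\ge96d$, and let $x$ attain $\Psi_N$. If $N(x)<N$, then $\Psi_{N-1}=\Psi_N$. Suppose instead that $N(x)=N$. We use the notation of Section 4.2, with $U$ the set of all fractional coordinates.

Increasing a fractional coordinate by $t$ increases $\xi$ by at most $t$. Maximality therefore gives $\partial_iF(x)\le\lambda$ for $i\in U$. Let $D$ be the diagonal matrix with
$$
D_{ii}=q_i^2\sum_{R\ni i}\pi_R=q_is_i\,\partial_iF(x)\le\lambda .
$$
For every $z\in\mathbb R^U$,
$$
z^\top(H+D)z=\sum_R\pi_R\Big(\sum_{i\in R\cap U}q_iz_i\Big)^2\ge0 .
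$$
Hence all eigenvalues of $H$ are at least $-\lambda$.

The penalty is constant along directions $z$ with $A(s\circ z)=0$. By maximality, $H$ is positive semidefinite on this subspace, whose codimension is at most $d$. Thus $H$ has at most $d$ negative eigenvalues. Its trace is zero, so $\|H\|\le d\lambda$.

**Removing a fractional coordinate.** If $\|r\|^2\le96d/N$, then $\|r\|_1\le10\sqrt d$. Every set $S$ in the definition of $E(r)$ contains a pair, so
$$
E(r)\le\Big(\sum_{i<j}H_{ij}|r_i||r_j|\Big)\prod_{i\in U}(1+|r_i|)\le e^{10\sqrt d}\,d\lambda\,\|r\|^2 .
$$
Apply Lemma 1 with $\Lambda=e^{10\sqrt d}d\lambda$. The points $x$, $x^+$, and $x^-$ have the same penalty, and $\Psi(x^-)\le\Psi_N$. It follows that
$$
\Psi_{N-1}\ge\Psi(x^+)\ge\Psi_N-2^{16}e^{10\sqrt d}\,d\lambda\,(d/N)^\beta. \tag{11}
$$
Sum (11) over $N\ge96d$ and (10) over $N<96d$. Since $\beta>1$, this gives $\Psi_0\ge1-C_d'\lambda$ for a constant $C_d'$ depending only on $d$. Thus there is a set $S$ whose indicator vector $\mathbf 1_S$ has excess $\xi=\xi(\mathbf 1_S)$ and satisfies
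$$
f(S)\ge1-C_d'\lambda+\lambda\xi. \tag{12}
$$

**Restoring feasibility.** The vector $\frac k{k+\xi}\mathbf 1_S$ is feasible, so $f(S)\le(k+\xi)/k$. Order $S$ arbitrarily, and let $\omega_i$ be the marginal value of $i$ given its predecessors. These weights sum to $f(S)$. By submodularity, $f(S')\ge\sum_{i\in S'}\omega_i$ for every $S'\subseteq S$.

Suppose that $S$ exceeds budget $l$ by $\xi_l>0$. Sort the users of $S$ with $A_{li}>0$ by increasing $\omega_i/A_{li}$, and mark the shortest prefix of cost at least $\xi_l$. Its cost is at most $\xi_l+1$. Its weight is therefore at most
$$
f(S)\,\frac{\xi_l+1}{k+\xi_l}\le f(S)\,\frac{\xi+1}{k+\xi}\le\frac{\xi+1}k ,
$$
where the first inequality uses $k\ge1$. Deleting all users marked for some budget leaves a feasible set $S'$. By (12),
$$
f(S')\ge f(S)-\lambda(\xi+1)\ge1-\frac{(C_d'+1)d}{k}.\qquad\square
$$

## 5 An Illustrative Network

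We give a nine-node example, solved exactly, in which two budgets force three partial incentives. There are three influencers. Influencers 1 and 3 share two followers, and influencers 2 and 3 each have two private followers. All edges have probability $1$. The total discount is at most $3/2$, and the second budget is $x_2+2x_3\le3/2$.

Let $v_1=\frac32-x_1-x_2-x_3$ and $v_2=\frac32-x_2-2x_3$. The influence generated by the three influencers is
$$
3x_1+3x_2+5x_3-2x_1x_3=5-2v_1-v_2+\tfrac12(x_1-x_3)^2-\tfrac12(x_1+x_3-1)^2 .
$$
Discounts to followers add at most $v_1$. Also, $(x_1-x_3)^2\le|x_1-x_3|=|v_2-v_1|\le v_1+v_2$. Every feasible solution therefore satisfies
$$
F(x)\le5-\tfrac12(v_1+v_2)-\tfrac12(x_1+x_3-1)^2 .
$$
The unique optimum is $x_1=x_2=x_3=\frac12$, with influence $5$. The only direction among the influencers that preserves both budgets is $(1,-2,1)$. It moves the two influencers with a common audience together, and the influence is strictly concave along it.

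## 6 Conclusion and Future Work

We showed that the existence of an optimal campaign with a bounded number of partial incentives is special to a single budget. For every fixed $d\ge2$, we determined the order of the influence lost by allowing only $m$ partial incentives. We also determined the order of the loss from allowing none when individual costs are small.

Several questions remain. When $d$ grows with $m$, our bounds on $\Gamma(d,m)$ differ by a factor of order $\min\{d,\,2+\log_2(m/d)\}$. Theorem 3 is an existence result, and its proof gives $C_d=e^{O(\sqrt d)}$. An efficient version with polynomial dependence on $d$ would be useful. Finally, our constants are large and we have not evaluated Corrected-Pipage experimentally, so the number of partial incentives needed on real networks remains to be measured.

## A Table of Notations

| Symbol | Explanation |
|---|---|
| $n$, $d$ | Numbers of users and budgets. |
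| $A$, $b$ | Cost matrix and budget vector. |
| $f$, $w_R$, $F$ | Coverage function, its weights, and its multilinear extension. |
| $N(x)$ | Number of partial incentives in $x$. |
| $\mathrm{OPT}$, $\mathrm{OPT}_m$ | Optimal influence without and with the restriction $N(x)\le m$. |
| $\Gamma(d,m)$ | Worst-case value of $1-\mathrm{OPT}_m/\mathrm{OPT}$. |
| $\beta$ | The exponent $(d+1)/(d-1)$. |
| $s_i$ | Distance from $x_i$ to $\{0,1\}$. |
| $H$, $E(r)$ | Scaled negated Hessian, and bound on the nonlinear terms. |
| $Q$ | Projection onto the span of the scaled budget rows. |
| $k$ | Width of an instance. |
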